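# Optimal Sequential Tests for an Agent Who May Quit

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal commits to an e-process, and an agent pays for observations, earns a fixed reward if the null is rejected, and is free to stop. We maximize the probability of rejection over all e-processes. For simple and stochastically ordered nulls with an atomless likelihood ratio, we find the exact optimum at finite significance levels: it is given by a CUSUM test stopped at a fixed lower boundary. For general convex nulls, we show that the optimal abandonment probability is doubly exponentially small in $\log(1/\alpha)$, and we identify the leading constant when the log-likelihood ratio is nonarithmetic. The tempered e-processes previously proposed for this problem achieve only a power of $\alpha$, under a local stability condition that we do not need.

## 1 Introduction

A manufacturer wants a product approved and must pay for the trial that supports it. The regulator fixes the approval rule in advance and limits the chance of a false approval to $\alpha$. The manufacturer knows that the product works. Even so, a run of poor outcomes can make approval so distant that the remaining trial is not worth its cost. The regulator would like to lose as few good products in this way as possible.

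Anonymous (2026) formulates this as the choice of an e-process by a principal who faces an optimally quitting agent. Let $\rho$ be the agent's reward–cost ratio and $\gamma$ the best growth rate of log-evidence, and suppose that $\gamma\rho/\log(1/\alpha)\to r>1$. That paper shows that the growth-optimal e-process is abandoned with probability $\alpha^{r-1+o(1)}$. Its main theorem states that, under a local stability condition on the null, tempering raises the exponent $r-1$ to a larger finite value. It leaves open the best e-process at a finite threshold.

We solve the unrestricted problem by treating the type-I error as a budget for repeated attempts. The agent is willing to pay for a fresh test of level about $e^{-\gamma\rho}\approx\alpha^r$, so the principal can afford about $\alpha^{1-r}$ such tests. The rule we study restarts whenever the likelihood ratio reaches a new minimum, and withdraws the offer once that minimum passes a fixed level. Theorem 4.1 and Corollary 4.2 show that, for ordered nulls, this rule gives the exact optimum among all e-processes.

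For general composite nulls, Theorem 4.6 shows that the best success probability $\pi^\star$ satisfies
$$
1-\pi^\star=\exp\{-(C+o(1))\,\alpha e^{\gamma\rho}\}=\exp\{-\alpha^{-(r-1)+o(1)}\},
$$
where the first expression, with an explicit constant $C$, applies in the nonarithmetic case. The optimal abandonment exponent is therefore infinite, and no stability condition is involved. A single e-process that depends on neither $\alpha$ nor $\rho$ already attains the second expression for every $r>1$.

## 2 Related Work

In anytime-valid inference, e-processes are usually compared through their growth rates or rejection times (Grünwald et al., 2024; Ramdas & Wang, 2025). The optimal rates are now known for arbitrary i.i.d. nulls (Ram & Ramdas, 2026; Degenne & Serré, 2026), and Clerico et al. (2026) optimize rewards that favor early rejection. In those problems, sampling does not have to remain profitable for a second party after every history.

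Among economic models of testing, Bates et al. (2022) connect e-values with contracts that deter null agents. Chugg et al. (2026) extend this connection to e-processes, with an entry fee and no cost per observation. Artola Velasco et al. (2026) optimize a subsidy for a given test process, and Nguyen et al. (2026) use future access to testing as an incentive. Our model and objective are those of Anonymous (2026), whose Theorems 4.2 and 4.7 are the results we improve.

The closest precedent for our rule is McClellan (2022). In a continuous-time Bayesian model, he shows that the optimal approval threshold falls with the running minimum of beliefs so as to keep the agent experimenting. The shape of our test is his. We establish its exact optimality under a type-I constraint in discrete time, where the evidence jumps over both boundaries, and we obtain the abandonment rate and its extension to composite nulls. Our proof prices the participation constraints by a nondecreasing multiplier, a standard device in dynamic contracting (Marcet & Marimon, 2019).

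The CUSUM statistic and its description by repeated sequential tests are due to Page (1954). Lorden (1971) and Moustakides (1986) proved its asymptotic and exact optimality for worst-case detection delay, given a mean time to false alarm. We constrain instead the probability of ever rejecting falsely, and we maximize power. Combining restarted processes is also the idea behind e-detectors (Shin et al., 2024). The process in Proposition 4.5 is a running-minimum variant of the constructions of Azéma & Yor (1979) and Dawid et al. (2011). The overshoot constants are classical (Siegmund, 1985).

## 3 Problem Setup

The observations $X_1,X_2,\ldots$ are i.i.d. and generate the filtration $(\mathcal F_t)$, with $\mathcal F_0$ trivial. Their law is either a member of the null class $\mathcal P_0$ or the alternative $Q$. We use the same symbol for a law and its infinite product.

**Definition 3.1.** An e-process is a nonnegative adapted process $E$ that starts at one and satisfies $\mathbb E_P E_\sigma\le1$ for all $P\in\mathcal P_0$ and all almost surely finite stopping times $\sigma$.

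The principal rejects at $\tau_E=\inf\{t:E_t\ge1/\alpha\}$, and $P(\tau_E<\infty)\le\alpha$ for all $P\in\mathcal P_0$. Conversely, any stopping time $\tau\ge1$ with $\sup_{P\in\mathcal P_0}P(\tau<\infty)\le\alpha$ is the rejection time of the e-process
$$
E_0=1,\qquad E_t=\alpha^{-1}\mathbf 1\{\tau\le t\}\quad(t\ge1).\tag{1}
$$

The agent knows that the law is $Q$, pays one unit per observation, and receives $\rho$ upon rejection. Let $V_t\in[0,\rho]$ be its optimal expected future payoff given $\mathcal F_t$. Then $V_t=\rho$ for $t\ge\tau_E$, and
$$
V_t=\max\{0,\,-1+\mathbb E_Q(V_{t+1}\mid\mathcal F_t)\},\qquad t<\tau_E.
$$
As in Anonymous (2026), an indifferent agent quits. Sampling therefore ends at $T=\tau_E\wedge\inf\{t:V_t=0\}$. Let $A=\{T=\tau_E<\infty\}$ be the event of success, and define
$$
\pi_{\alpha,\rho}(E)=Q(A),\qquad \pi^\star(\alpha,\rho)=\sup_E\pi_{\alpha,\rho}(E),
$$
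where the supremum runs over all e-processes for $\mathcal P_0$. The following assumption is in force throughout.

**Assumption 3.2.** Some $P^*\in\mathcal P_0$, different from $Q$, is mutually absolutely continuous with $Q$, and a version $L$ of $dQ/dP^*$ satisfies $\mathbb E_PL\le1$ for every $P\in\mathcal P_0$.

The last condition is automatic for a simple null. For a convex dominated null, it holds when $P^*$ attains a finite minimum of $d_{\rm KL}(Q\|P)$ over $\mathcal P_0$ (Grünwald et al., 2024; Anonymous, 2026, Proposition 4.4).

Write $\ell=\log L$, $\ell_i=\ell(X_i)$, and
$$
S_n=\sum_{i=1}^n\ell_i,\qquad D_n=\max_{0\le k\le n}(-S_k),\qquad W_n=(W_{n-1}+\ell_n)^+,\quad W_0=0.
$$
We call $D_n$ the *depth*. The CUSUM statistic $W_n$ equals $S_n+D_n$ whenever $S_n$ is finite. A null other than $P^*$ may produce $\ell_i=-\infty$, after which the depth is infinite. Since $e^{-S_n}$ is a $Q$-martingale, Ville's inequality gives
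$$
Q(D_\infty\ge d)\le e^{-d}.\tag{2}
$$

## 4 Optimality of the Stopped CUSUM Test

### 4.1 The ordered case

Call the null *ordered* if $P(L>x)\le P^*(L>x)$ for all $x$ and all $P\in\mathcal P_0$. Simple nulls are ordered. So are one-sided nulls in families with a monotone likelihood ratio, and their convex hulls.

A *cycle* of height $h>0$ samples until $N_h=\inf\{n\ge1:S_n\notin(0,h)\}$. It succeeds if $S_{N_h}\ge h$ and fails otherwise. The length $N_h$ has geometric tails under $P^*$ and $Q$. Put
$$
p_h=Q(S_{N_h}\ge h),\qquad a_h=P^*(S_{N_h}\ge h),\qquad \rho_h=\frac{\mathbb E_QN_h}{p_h}.
$$
Thus $\rho_h$ is the reward at which one cycle breaks even. If cycles are repeated on fresh data, the first success occurs at $\tau_h=\inf\{n:W_n\ge h\}$. Wald's identity gives $\mathbb E_Q\tau_h=\rho_h$.

The *stopped CUSUM test* with parameters $h,d>0$ rejects at $\tau_h$ if $D_{\tau_h}<d$, and otherwise never rejects. Its rejection probabilities are
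$$
\alpha(h,d)=P^*(D_{\tau_h}<d),\qquad \pi(h,d)=Q(D_{\tau_h}<d).
$$

**Theorem 4.1.** *Let $h,d>0$ and $\alpha\in(0,1)$.*

*(i) If $\rho\le\rho_h$, then every e-process $E$ satisfies*
$$
\pi_{\alpha,\rho}(E)\le\pi(h,d)+\frac{p_h}{a_h}e^{-d}\{\alpha-\alpha(h,d)\}.\tag{3}
$$

*(ii) If the null is ordered, $\rho>\rho_h$, and $\alpha\ge\alpha(h,d)$, then the stopped CUSUM test has level $\alpha$, and its e-process (1) has success probability $\pi(h,d)$.*

**Corollary 4.2 (Exact optimum).** *Suppose that the null is ordered, that $L$ has no atoms under $P^*$, and that $\rho>1/Q(L>1)$. Then $\rho_h=\rho$ has a least solution $h$. For every $\alpha\in(a_h,1)$, the equation $\alpha(h,d)=\alpha$ has a least solution $d$, and*
$$
\pi^\star(\alpha,\rho)=\pi(h,d).
$$

The proofs are in Appendix A.2 and use no moment conditions. The reward alone determines the height $h$, and the significance level then determines the depth $d$.

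**Remark 4.3.** When $\rho=\rho_h$, the agent is indifferent at the start of each cycle. Because ties lead to quitting, we approach the supremum in Corollary 4.2 by lowering $h$ and $d$ by arbitrarily small amounts. If ties led to continuation, the test $(h,d)$ would attain it.

### 4.2 Beyond the ordered case: the optimal abandonment rate

We now drop the ordering and add a moment condition.

**Assumption 4.4.** $\mathbb E_{P^*}L^s<\infty$ for all $s$ in an open interval containing $[0,1]$.

Assumptions 3.2 and 4.4 follow from the hypotheses of Theorem 4.7 of Anonymous (2026) with the local stability condition deleted. Set
$$
\gamma=\mathbb E_Q\ell>0,\qquad c_0=\mathbb E_Q(\ell^+)^2/\gamma,\qquad U_\alpha=\log(1/\alpha).
$$
Lemma A.2 gives $a_h<e^{-h}\le e^{c_0-\gamma\rho_h}$. The condition $\alpha>a_h$ in Corollary 4.2 therefore holds whenever $\gamma\rho\ge U_\alpha+c_0$.

Our first result is an explicit family of e-processes that is valid for the whole null class.

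**Proposition 4.5.** *Suppose Assumption 4.4 holds. Let $w\ge0$ be nonincreasing on $[0,\infty)$, with $w(0)+\int_0^\infty w=1$, and set $w(\infty)=0$. Then*
$$
E^w_t=w(D_t)e^{W_t}+\int_{D_t}^\infty w(x)\,dx
$$
*is an e-process. If $w(x)>e^{c_0-\gamma\rho}/\alpha$ for all $x\in[0,d)$, then $1-\pi_{\alpha,\rho}(E^w)\le e^{-d}$.*

*In particular, take $w(x)=e/\{(e+1)(x+e)\log^2(x+e)\}$. For every $r>1$, if $\gamma\rho_\alpha/U_\alpha\to r$ as $\alpha\downarrow0$, then*
$$
1-\pi_{\alpha,\rho_\alpha}(E^w)\le\exp\{-\alpha^{-(r-1)+o(1)}\}.
$$

To state the sharp result, let $\nu_x=\inf\{n:S_n\ge x\}$ and $O_x=S_{\nu_x}-x$. Call $\ell$ *nonarithmetic* if its law under $Q$ is not concentrated on $s\mathbb Z$ for any $s>0$. In that case renewal theory gives finite positive limits
$$
\kappa=\lim_{x\to\infty}\mathbb E_QO_x,\qquad
\zeta_+=\lim_{x\to\infty}e^xP^*(\nu_x<\infty),\qquad
\zeta_-=\lim_{x\to\infty}e^xQ(D_\infty\ge x);
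$$
see Appendix A.4.

**Theorem 4.6.** *Suppose Assumption 4.4 holds and $\gamma\rho_\alpha/U_\alpha\to r\in(0,\infty)$ as $\alpha\downarrow0$.*

*(i) If $r<1$, then $\pi^\star(\alpha,\rho_\alpha)=0$ for all sufficiently small $\alpha$.*

*(ii) If $r>1$, then $-\log\{1-\pi^\star(\alpha,\rho_\alpha)\}$ eventually lies between two positive constant multiples of $\alpha e^{\gamma\rho_\alpha}$. In particular,*
$$
\frac1{U_\alpha}\log\log\frac1{1-\pi^\star(\alpha,\rho_\alpha)}\longrightarrow r-1.
$$

*(iii) If $r>1$ and $\ell$ is nonarithmetic, then*
$$
\frac{-\log\{1-\pi^\star(\alpha,\rho_\alpha)\}}{\alpha e^{\gamma\rho_\alpha}}\longrightarrow C=\frac{\exp(\mathbb E_QD_\infty-\kappa)}{\zeta_+\zeta_-}.\tag{4}
$$

The constant depends on $\mathcal P_0$ only through $P^*$. To this order, the composite null is no harder than the simple null $\{P^*\}$. Without ordering, $P^*$ need not maximize the type-I error of the stopped CUSUM test. The test behind (4) therefore uses a pilot sample to check whether the data resemble $P^*$, and switches to a faster score if they do not.

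In the setting of Corollary 4.2, we can determine the abandonment probability itself up to a constant factor.

**Proposition 4.7.** *Suppose Assumption 4.4 and the hypotheses of Corollary 4.2 hold. There are constants $\rho_0$ and $K$, depending only on $(P^*,Q)$, with the following property. For $\rho\ge\rho_0$ and the corresponding $h$, the equation*
$$
\mathbb E_{P^*}\big[e^{-\theta S_{N_h}};\,S_{N_h}\le0\big]=1\tag{5}
$$
*has a unique positive root $\theta_h$, and for every $\alpha\in(a_h,1)$,*
$$
(1-\alpha)^{1+1/\theta_h}\le1-\pi^\star(\alpha,\rho)\le K(1-\alpha)^{1+1/\theta_h}.
$$

## 5 Examples

### 5.1 Gaussian model

Let $Q=N(\mu,1)$ with $\mu>0$, and let the null be $\{N(0,1)\}$ or $\operatorname{conv}\{N(\vartheta,1):\vartheta\le0\}$. All the results of Section 4 apply, with $\gamma=\mu^2/2$. The standard ladder-height series (Siegmund, 1985, Chapter VIII) give
$$
\zeta_\pm=\frac2{\mu^2}\exp\Big\{-2\sum_{n\ge1}\frac{\Phi(-\mu\sqrt n/2)}n\Big\},\qquad
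\mathbb E_QD_\infty=\sum_{n\ge1}\frac{\mathbb E_QS_n^-}n,\qquad
\kappa=1+\frac{\mu^2}4-\mathbb E_QD_\infty.
$$
For $\mu=1$ these are about $0.560$, $0.532$, and $0.718$, so $C\approx2.64$.

At $\alpha=10^{-3}$ and $r=1.25$, Anonymous (2026) reports failure probabilities of $0.120$ for the likelihood ratio and $0.094$ for the best tempering parameter on its grid. At the same values, $C\alpha e^{\gamma\rho}\approx14.9$, which suggests an optimal failure probability below $10^{-6}$. This last figure evaluates the asymptotic formula and is not a certified bound.

### 5.2 Discrete composite nulls

Let $Q=\mathrm{Bernoulli}(0.5)$ and $\mathcal P_0=\{\mathrm{Bernoulli}(p):p\le0.3\}$. The null is ordered, and the increments $\log(5/3)$ and $\log(5/7)$ have an irrational ratio. Hence Theorem 4.1 and all parts of Theorem 4.6 apply.

Anonymous (2026, Appendix A.5) also gives a three-point null for which local stability fails and tempering is harmful. There $L$ takes the values $1/2$, $1$, and $3/2$, so $\ell$ is bounded and nonarithmetic. That null is not ordered, but Proposition 4.5 and the limit (4) hold for it.

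## 6 Discussion

A product e-process with i.i.d. factors makes the agent recover all of its past losses before it can reject. Tempering reduces the size of those losses. The optimal test forgives them and charges each restart to the type-I budget, and this changes the rate from exponential to doubly exponential. The test is not slow under the alternative, since its expected duration is at most $\rho$.

Corollary 4.2 does not cover every finite problem. It excludes very small rewards and levels $\alpha\le a_h$. When $L$ has atoms, Theorem 4.1 gives upper and lower bounds that need not meet. For nulls that are not ordered, our matching bounds are asymptotic. Finally, Proposition 4.5 removes the need to know $\rho$, but all our constructions use $Q$.

## References

Anonymous. Incentivized sequential testing. Manuscript under review at ICLR 2027, 2026.

A. Artola Velasco, S. Tsirtsis, and M. Gomez-Rodriguez. Optimizing social utility in sequential experiments. arXiv:2605.06520, 2026.

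J. Azéma and M. Yor. Une solution simple au problème de Skorokhod. *Séminaire de Probabilités XIII*, 90–115, 1979.

S. Bates, M. I. Jordan, M. Sklar, and J. A. Soloff. Principal-agent hypothesis testing. arXiv:2205.06812, 2022.

B. Chugg, A. Ghosh, and A. Ramdas. Principal-agent hypothesis testing under adaptive experimentation. arXiv:2610.38872, 2026.

E. Clerico, T. Wegel, I. Azangulov, and P. Rebeschini. Time-sensitive anytime-valid testing. arXiv:2605.06521, 2026.

A. P. Dawid, S. de Rooij, G. Shafer, A. Shen, N. Vereshchagin, and V. Vovk. Insuring against loss of evidence in game-theoretic probability. *Statistics & Probability Letters*, 81:157–162, 2011.

R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.

P. Grünwald, R. de Heide, and W. Koolen. Safe testing. *Journal of the Royal Statistical Society Series B*, 86:1091–1128, 2024.

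G. Lorden. On excess over the boundary. *Annals of Mathematical Statistics*, 41:520–527, 1970.

G. Lorden. Procedures for reacting to a change in distribution. *Annals of Mathematical Statistics*, 42:1897–1908, 1971.

A. Marcet and R. Marimon. Recursive contracts. *Econometrica*, 87:1589–1631, 2019.

A. McClellan. Experimentation and approval mechanisms. *Econometrica*, 90:2215–2247, 2022.

G. V. Moustakides. Optimal stopping times for detecting changes in distributions. *Annals of Statistics*, 14:1379–1387, 1986.

D. T. Nguyen, A. Fallah, and M. I. Jordan. Incentive design in sequential statistical protocols. ICML Workshop on Hypothesis Testing, 2026.

E. S. Page. Continuous inspection schemes. *Biometrika*, 41:100–115, 1954.

A. Ram and A. Ramdas. The optimal betting wealth growth rate. arXiv:2604.25280, 2026.

A. Ramdas and R. Wang. Hypothesis testing with e-values. *Foundations and Trends in Statistics*, 1:1–390, 2025.

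J. Shin, A. Ramdas, and A. Rinaldo. E-detectors: A nonparametric framework for sequential change detection. *New England Journal of Statistics in Data Science*, 2:229–260, 2024.

D. Siegmund. *Sequential Analysis: Tests and Confidence Intervals*. Springer, 1985.

## A Appendix

### A.1 The agent's response

The first lemma constrains every e-process. The second gives a sufficient condition for the agent to continue.

**Lemma A.1.** *For every e-process, $\mathbb E_QT\le\rho$, $\mathbb E_{P^*}T<\infty$, and*
$$
\mathbb E_Q(T-t\mid\mathcal F_t)\le\rho\,Q(A\mid\mathcal F_t)\quad\text{on }\{T>t\}.\tag{6}
$$

*Proof.* By the Bellman equation, $V_{t\wedge T}-(t\wedge T)$ is a $Q$-martingale. Since $0\le V\le\rho$, we obtain $\mathbb E_QT\le\rho$, and the martingale is dominated by $\rho+T$. Also $V_T=\rho\mathbf 1_A$. On $\{T>t\}$ we thus have $0\le V_t=\mathbb E_Q\{\rho\mathbf 1_A-(T-t)\mid\mathcal F_t\}$, which is (6).

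Let $n=\lceil2\rho\rceil$, and choose $M$ with $Q(S_n>M)\le1/4$. By (6) and Markov's inequality, $Q(T\le t+n\mid\mathcal F_t)\ge1/2$. Hence
$$
P^*(T\le t+n\mid\mathcal F_t)=\mathbb E_Q\big[e^{-(S_{t+n}-S_t)}\mathbf 1\{T\le t+n\}\mid\mathcal F_t\big]\ge e^{-M}/4.
$$
So $T$ has geometric tails under $P^*$. □

We use the inequality of Lorden (1970): for a random walk with increments $Y$ of positive mean, the expected overshoot of any positive level is at most $\mathbb E(Y^+)^2/\mathbb EY$.

A cycle can be run with any score $Y=y(X)$ in place of $\ell$. Write $\rho_h(Y)$ for its break-even reward.

**Lemma A.2.** *Suppose $\mathbb E_QY\in(0,\infty]$ and $\rho>\rho_h(Y)$. If success of a cycle with score $Y$ and height $h$ triggers rejection, then the agent does not quit at the start of that cycle or during it. If also $\mathbb E_Q(Y^+)^2<\infty$, then for every $h>0$,*
$$
\rho_h(Y)\le\frac{h+\mathbb E_Q(Y^+)^2/\mathbb E_QY}{\mathbb E_QY}.\tag{7}
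$$

*Proof.* From a position $z\in[0,h)$, let $p(z)>0$ be the probability that the cycle succeeds, and let $n(z)$ be its expected remaining length. The CUSUM statistic started at $z$ reaches $h$ in expected time $n(z)+\{1-p(z)\}\rho_h(Y)$. It dominates the statistic started at zero, so this time is at most $\rho_h(Y)$. Therefore $n(z)\le p(z)\rho_h(Y)$.

Finishing the cycle earns at least $\rho p(z)-n(z)>0$, so the agent's value is positive and it continues. Finally, the CUSUM statistic dominates the random walk itself. Wald's identity and Lorden's inequality then give (7). □

### A.2 Proof of Theorem 4.1

*Proof.* For (ii), fix $P\in\mathcal P_0$. Couple the increments under $P$ and $P^*$ so that the former are never larger. Then $W_n$ is no larger and $D_n$ is no smaller under $P$, for every $n$. Rejection under $P$ thus implies rejection under $P^*$, and the level is at most $\alpha(h,d)$. By Lemma A.2, the agent continues until the test rejects or the depth reaches $d$. This proves (ii).

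For (i), abbreviate $N=N_h$, $p=p_h$, and $a=a_h$, and put
$$
\eta=p/a,\qquad \varphi(x)=\eta e^{-x}-1.
$$
Since $T$ is finite under both $P^*$ and $Q$, a change of measure gives
$$
\mathbb E_Q[\varphi(d+S_T);A^c]=\eta e^{-d}P^*(A^c)-Q(A^c).\tag{8}
$$
We show that this quantity is at most its value for the stopped CUSUM test.

**Step 1: the value at the start of a cycle.** For $x\in\mathbb R$, define
$$
k(x)=\eta e^{-x}P^*(D_{\tau_h}\ge x),\qquad q(x)=Q(D_{\tau_h}\ge x),\qquad F(x)=\int_x^\infty k(y)\,dy.
$$
The function $k$ is nonincreasing, and $0\le k(x)\le\eta e^{-x}$, with equality on the right for $x\le0$. Let
$$
\mathcal Kf(x)=\mathbb E_Q[f(x+S_N);\,S_N\le0].
$$
Conditioning on the first cycle, and changing measure in the case of $k$, gives $k=\mathcal Kk$ and $q=\mathcal Kq$ on $(0,\infty)$. By Tonelli's theorem, $F=\mathcal KF$ on $[0,\infty)$.

For $x\le0$ we have $F(x)=F(0)+\eta(e^{-x}-1)$. Since $\mathbb E_Q[e^{-S_N};S_N\le0]=1-a$, the identity $F(0)=\mathcal KF(0)$ reads
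$$
F(0)=(1-p)F(0)+\eta(p-a).
$$
Thus $F(0)=\eta-1$, and $F=\varphi=k-q$ on $(-\infty,0]$.

The difference $\Delta=F-(k-q)$ is bounded, vanishes on $(-\infty,0]$, and equals $\mathcal K\Delta$ elsewhere. Hence $\sup|\Delta|\le(1-p)\sup|\Delta|$, so $\Delta=0$. In particular,
$$
F(d)=\eta e^{-d}\{1-\alpha(h,d)\}-\{1-\pi(h,d)\}.\tag{9}
$$
For $x\le0$, direct calculation gives $\mathcal KF(x)=\varphi(x)+p(1-e^{-x})\le F(x)$. Moreover, $F-\varphi$ is nondecreasing because $k\le-\varphi'$. Therefore
$$
\mathcal KF\le F\quad\text{and}\quad\varphi\le F\qquad\text{on }\mathbb R.\tag{10}
$$

**Step 2: extension inside a cycle.** For $m,z\in\mathbb R$, let $N(z)=\inf\{n\ge0:z+S_n\notin(0,h)\}$, and define
$$
f_m(z)=\mathbb E_Q\big[k(m+z+S_{N(z)});\ z+S_{N(z)}\le0\big].
$$
Then $f_m(z)=k(m+z)$ for $z\le0$, and $f_m(z)=0$ for $z\ge h$. For $0<z<h$, the Markov property gives $f_m(z)=\mathbb E_Qf_m(z+\ell)$. A change of measure gives
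$$
0\le f_m(z)\le\eta e^{-m-z}.\tag{11}
$$
Set
$$
g_m(z)=F(m)-\int_0^zf_m(y)\,dy,\qquad \Lambda(m)=\int_h^\infty\mathbb E_Qf_m(y+\ell)\,dy.
$$
By (11) and $\mathbb E_Qe^{-\ell}=1$, we have $0\le\Lambda(m)\le\eta e^{-m}$. Since $k$ is nonincreasing, so is $\Lambda$. We claim that
$$
g_m(z)=F(m+z)\qquad(z\le0),\tag{12}
$$
$$
\mathbb E_Qg_m(z+\ell)\le g_m(z)+\Lambda(m)\qquad(z\ge0),\tag{13}
$$
$$
g_m(z)\ge\max\{\varphi(m+z),\ \rho_h\Lambda(m)\}\qquad(z\ge0).\tag{14}
$$

Identity (12) follows from the definitions. For (13), write $g_m(z)=g_m(h)+\int_z^\infty f_m$, which is valid for all real $z$. For $z\ge0$, this gives
$$
\mathbb E_Qg_m(z+\ell)-g_m(z)=\int_z^\infty\{\mathbb E_Qf_m(y+\ell)-f_m(y)\}\,dy=\int_{z\vee h}^\infty\mathbb E_Qf_m(y+\ell)\,dy.
$$
So (13) holds, with equality for $z\in[0,h]$.

It follows that $g_m(S_{n\wedge N})-\Lambda(m)(n\wedge N)$ is a $Q$-martingale. It is dominated by a constant multiple of the integrable variable $1+N+e^{-S_N}$. Optional stopping, (12), and (10) give
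$$
F(m)+\Lambda(m)\mathbb E_QN=p\,g_m(h)+\mathcal KF(m)\le p\,g_m(h)+F(m).
$$
Hence $g_m(z)\ge g_m(h)\ge\rho_h\Lambda(m)$. Finally, for $z\ge0$, (10) and (11) give
$$
g_m(z)\ge\varphi(m)-\int_0^z\eta e^{-m-y}\,dy=\varphi(m+z).
$$
This proves (14).

**Step 3: comparison with an arbitrary e-process.** Define
$$
m_t=d-D_t,\qquad G_t=g_{m_t}(W_t)\ge0,\qquad \Lambda_t=\Lambda(m_t).
$$
The process $\Lambda_t$ is adapted and nondecreasing. We have $G_{t+1}=g_{m_t}(W_t+\ell_{t+1})$. This is immediate if $W_t+\ell_{t+1}>0$. Otherwise $W_{t+1}=0$ and $m_{t+1}=m_t+W_t+\ell_{t+1}$, and it follows from (12).

By (13), $\mathbb E_Q(G_{t+1}\mid\mathcal F_t)\le G_t+\Lambda_t$. Stopping at $T\wedge n$ and applying Fatou's lemma gives
$$
\mathbb E_QG_T\le F(d)+\mathbb E_Q\sum_{t<T}\Lambda_t.
$$
Put $\Lambda_{-1}=0$. The increments of $\Lambda_t$ are nonnegative and adapted, so Tonelli's theorem and (6) give
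$$
\begin{aligned}
\mathbb E_Q\sum_{t<T}\Lambda_t
&=\sum_{s\ge0}\mathbb E_Q\big[(\Lambda_s-\Lambda_{s-1})(T-s);\,T>s\big]\\
&\le\rho\sum_{s\ge0}\mathbb E_Q\big[(\Lambda_s-\Lambda_{s-1})\mathbf 1_A;\,T>s\big]
\le\rho\,\mathbb E_Q[\Lambda_T;A].
\end{aligned}
$$
The last term is finite. Indeed, $\Lambda_T\le\eta e^{D_T}\le\eta\sum_{t\le T}e^{-S_t}$, and the right side has $Q$-expectation $\eta(1+\mathbb E_{P^*}T)<\infty$.

On the other hand, (14) and $\rho\le\rho_h$ imply
$$
G_T\ge\rho\Lambda_T\mathbf 1_A+\varphi(d+S_T)\mathbf 1_{A^c}.
$$
Taking expectations and cancelling $\rho\,\mathbb E_Q[\Lambda_T;A]$, we obtain
$$
\mathbb E_Q[\varphi(d+S_T);A^c]\le F(d).
$$
Together with (8), (9), and $P^*(A)\le\alpha$, this proves (3). □

By (9), the right side of (3) equals $F(d)-\varphi(d)+\eta e^{-d}\alpha$. Letting $d\downarrow0$ gives
$$
\pi^\star(\alpha,\rho)\le\alpha p_h/a_h\qquad\text{whenever }\rho\le\rho_h.\tag{15}
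$$

*Proof of Corollary 4.2.* Every difference $S_j-S_i$ with $i<j$ is atomless under $P^*$ and $Q$. For fixed $(h,d)$, almost surely none of these differences equals $h$ or $-d$. Thus $N_h$, $\tau_h$, and the relevant indicators are almost surely locally constant in $(h,d)$. Dominated convergence shows that $\rho_h$, $\alpha(h,d)$, and $\pi(h,d)$ are continuous.

The function $\rho_h=\mathbb E_Q\tau_h$ is nondecreasing. It tends to $1/Q(L>1)$ as $h\downarrow0$ and to infinity as $h\to\infty$. The function $d\mapsto\alpha(h,d)$ is nondecreasing, with limits $a_h$ and $1$. The two least solutions therefore exist, and (3) gives $\pi^\star\le\pi(h,d)$.

If $d'<d$, then $\alpha(h,d')<\alpha$. For $h'<h$ close enough to $h$, we have $\alpha(h',d')<\alpha$ and $\rho_{h'}<\rho$. Theorem 4.1(ii) gives $\pi^\star\ge\pi(h',d')$. Let $h'\uparrow h$ and then $d'\uparrow d$. □

### A.3 Proof of Proposition 4.5

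*Proof.* We first show that
$$
E^w_{t+1}\le w(D_t)e^{W_t}L(X_{t+1})+\int_{D_t}^\infty w.\tag{16}
$$
The left side is zero if $D_{t+1}=\infty$. Otherwise, there is equality if $W_t+\ell_{t+1}\ge0$. In the remaining case, write $W_t+\ell_{t+1}=-x<0$. Then $D_{t+1}=D_t+x$, and (16) follows from
$$
w(D_t+x)\le(e^{-x}+x)\,w(D_t+x)\le e^{-x}w(D_t)+\int_{D_t}^{D_t+x}w.
$$
Since $\mathbb E_PL\le1$, the process $E^w$ is a nonnegative supermartingale under every $P\in\mathcal P_0$. It starts at one, so it is an e-process.

Put $B=\alpha e^{\gamma\rho-c_0}$. Whenever $W_t=0$, we have $E^w_t\le1$. A cycle that begins at depth $x<d$ leads to rejection when $W$ reaches
$$
h(x)=\log\frac{1/\alpha-\int_x^\infty w}{w(x)}\in(0,\gamma\rho-c_0),
$$
where the upper bound uses $w(x)>1/B$. By (7), $\rho_{h(x)}<\rho$. By Lemma A.2, the agent can therefore quit only after the depth reaches $d$. Since $T<\infty$ almost surely, (2) gives $1-\pi_{\alpha,\rho}(E^w)\le e^{-d}$.

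For the stated choice of $w$, the condition holds with $d=B/(2\log^2B)$ once $B$ is large. Since $B=\alpha^{-(r-1)+o(1)}$, the last claim follows. □

### A.4 Proof of Proposition 4.7

Let $\tau_-=\inf\{n\ge1:S_n\le0\}$, $H=-S_{\tau_-}$, and $p_\infty=Q(\tau_-=\infty)>0$. A change of measure gives $\mathbb E_{P^*}e^{-H}=1-p_\infty$.

We use the following consequences of the renewal theorem (Siegmund, 1985, Chapter VIII). Consider a nonarithmetic random walk with positive mean and finite variance. Its overshoot over level $x$ converges in law as $x\to\infty$, and the mean overshoot converges to the mean of the limit. The limiting density is the tail function of the ladder height divided by the mean ladder height.

Apply this to $S$ under $Q$ and to $-S$ under $P^*$, and change measure. This gives the limits in Section 4.2, with
$$
\kappa=\mathbb EO_\infty,\qquad \zeta_+=\mathbb Ee^{-O_\infty},\qquad \zeta_-=\frac{1-\mathbb E_{P^*}e^{-H}}{\mathbb E_{P^*}H}=\frac{p_\infty}{\mathbb E_{P^*}H},
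$$
where $O_\infty$ has the limiting law of $O_x$ under $Q$.

**Lemma A.3.** *Under Assumption 4.4, the following hold.*

*(a) For all $h>0$, we have $h-1\le\gamma\rho_h\le h+c_0$ and $p_\infty e^{-c_0/p_\infty}\le e^ha_h\le1$.*

*(b) For large $h$, equation (5) has a unique positive root, and $\theta_h\sim a_h/\mathbb E_{P^*}H$.*

*(c) There is a constant $c_1$ such that, for all large $h$ and all $d>0$, some random variable $Z\ge d$ with $\mathbb EZ\le d+c_1$ satisfies*
$$
1-\alpha(h,d)=\mathbb Ee^{-\theta_hZ},\qquad 1-\pi(h,d)=\mathbb Ee^{-(1+\theta_h)Z}.
$$

*(d) If $\ell$ is nonarithmetic, then $\gamma\rho_h=h+\kappa-\mathbb E_QD_\infty+o(1)$ and $e^h\theta_h\to\zeta_+\zeta_-$.*

*Proof.* (a) The first cycle succeeds on $A_h=\{\nu_h<\tau_-\}$, and $p_h\downarrow p_\infty$. Wald's identity and a change of measure give
$$
\gamma\rho_h=h+\mathbb E_Q(O_h\mid A_h)-\mathbb E_QD_{\tau_h},\qquad e^ha_h=p_h\,\mathbb E_Q(e^{-O_h}\mid A_h).\tag{17}
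$$
The bounds on $\rho_h$ follow from (7) and from $\mathbb E_QD_\infty\le1$, a consequence of (2). Those on $a_h$ follow from $0\le\mathbb E_Q(O_h\mid A_h)\le c_0/p_\infty$ and Jensen's inequality.

(b) Under $P^*$ the walk has negative drift, so $\mathbb E_{P^*}\tau_-<\infty$. Since $H\le-\ell_{\tau_-}$, Wald's identity gives
$$
\mathbb E_{P^*}e^{sH}\le\mathbb E_{P^*}\tau_-\cdot\mathbb E_{P^*}L^{-s}<\infty
$$
for small $s>0$. The left side of (5) equals $\mathbb E_{P^*}[e^{\theta H};A_h^c]$. It is strictly increasing in $\theta$ where finite, and equals $1-a_h$ at zero. For each fixed small $\theta>0$, it tends to $\mathbb E_{P^*}e^{\theta H}>1$ as $h\to\infty$. Hence $\theta_h$ exists for large $h$ and tends to zero. By dominated convergence,
$$
a_h/\theta_h=\mathbb E_{P^*}\big[(e^{\theta_hH}-1)/\theta_h;\,A_h^c\big]\longrightarrow\mathbb E_{P^*}H.
$$

(c) By (5), $e^{\theta_hx}P^*(H\in dx,A_h^c)$ is a probability law. Let $Z$ be the first partial sum of i.i.d. draws from this law that is at least $d$. The first two moments of the law converge to those of $H$ under $P^*$. Lorden's inequality thus bounds $\mathbb EZ-d$ uniformly in $d$ and in large $h$.

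The stopped CUSUM test fails exactly when the depths of consecutive failed cycles add up to at least $d$. Summing over the number of these cycles gives the first identity. The second follows in the same way from $Q(H\in dx,A_h^c)=e^{-x}P^*(H\in dx,A_h^c)$.

(d) Fix $n$. Conditioning on $\mathcal F_n$ shows that $O_h$ converges in law to $O_\infty$ given $\{\tau_->n\}$. As $h\to\infty$, the $Q$-probability of the symmetric difference between this event and $A_h$ tends to $Q(n<\tau_-<\infty)$, which vanishes as $n\to\infty$. So $O_h$ converges in law to $O_\infty$ given $A_h$.

The overshoots are uniformly integrable as $h\to\infty$, because they are nonnegative and their means converge to $\mathbb EO_\infty$. Also $D_{\tau_h}\uparrow D_\infty$. Now (17) gives the expansion of $\rho_h$ and the limit $e^ha_h\to p_\infty\zeta_+$. Part (b) completes the proof. □

*Proof of Proposition 4.7.* Take $(h,d)$ from Corollary 4.2, and write $\theta=\theta_h$. By Lemma A.3(a), $h$ is large when $\rho$ is. Part (c) and Jensen's inequality give
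$$
(1-\alpha)^{1+1/\theta}\le1-\pi(h,d)\le e^{-(1+\theta)d},\qquad 1-\alpha\ge e^{-\theta(d+c_1)}.
$$
Once $\theta\le1$, the claim follows with $K=e^{2c_1}$. □

### A.5 Proof of Theorem 4.6

For part (iii), we need a type-I bound that holds uniformly over nulls near $P^*$.

**Lemma A.4.** *Suppose Assumption 4.4 holds and $\ell$ is nonarithmetic. Let $P_k\in\mathcal P_0$ be such that the law of $L$ under $P_k$ converges weakly to its law under $P^*$, and let $h_k\to\infty$. Then, for every $b>0$,*
$$
\limsup_k\,e^{h_k}P_k\big(\tau_{h_k}<\infty,\ D_{\tau_{h_k}}<b\big)\le\zeta_+\,\mathbb E_Q[e^{D_\infty};D_\infty\le b].
$$

*Proof.* Let $Q_k$ make the increments i.i.d. with law $e^yP_k(\ell\in dy)$ on $\mathbb R$, with the missing mass $1-\mathbb E_{P_k}L$ placed at $-\infty$. These laws converge vaguely on $\mathbb R$ to the law of $\ell$ under $Q$. The limit is a probability law, so the convergence is weak. On paths with $S_n>-\infty$, the law of the first $n$ increments under $P_k$ has density $e^{-S_n}$ with respect to their law under $Q_k$.

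The bound $\mathbb E_{P_k}L\le1$ makes $L^{1/2}$ uniformly integrable, and $\mathbb E_{P^*}L^{1/2}<1$. We may therefore assume that $\mathbb E_{P_k}L^{1/2}\le\beta<1$ for all $k$.

**The crossing probability.** Define $v_k(x)=e^xP_k(\sup_{n\ge0}S_n\ge x)$, and define $v(x)$ in the same way under $P^*$. Ville's inequality gives $v_k\le1$, and $v_k(x)=e^x$ for $x\le0$. We claim that
$$
\limsup_k\ \sup_{x\ge h_k/2}v_k(x)\le\zeta_+.\tag{18}
$$

Fix $0<x_0<x_1$. For $y\ge0$,
$$
P_k\Big(\sup_jS_j\ge y\Big)\le P_k\Big(\max_{j\le n}S_j\ge y\Big)+\sum_{j>n}\beta^j.
$$
The portmanteau theorem then shows that $\limsup_kv_k(y_k)\le v(y)$ whenever $y_k\to y>0$. By compactness,
$$
\limsup_k\sup_{y\in[x_0,x_1]}v_k(y)\le\sup_{y\ge x_0}v(y).
$$
For $x>x_1$, let $\nu=\nu_{x-x_1}$. The strong Markov property and a change of measure give
$$
v_k(x)=\mathbb E_{Q_k}[v_k(x-S_\nu);\,\nu<\infty].
$$
Here $x-S_\nu\le x_1$, and the integrand is at most $e^{-x_0}$ when $x-S_\nu<-x_0$. It remains to bound the probability that $|x-S_\nu|\le x_0$.

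Since $\mathbb E_{Q_k}[e^{-S_n/2};S_n>-\infty]\le\beta^n$, we have $Q_k(|S_n|\le2x_0)\le e^{x_0}\beta^n$. By the strong Markov property, the expected number of visits to any interval of length $2x_0$ is at most $e^{x_0}/(1-\beta)$.

The event $|x-S_\nu|\le x_0$ requires an increment larger than $x_1-x_0$ that lands in $[x-x_0,x+x_0]$. Sum over the time of that increment and condition on its size. The probability of the event is then at most $Q_k(\ell>x_1-x_0)\,e^{x_0}/(1-\beta)$. The left side of (18) is therefore at most
$$
\sup_{y\ge x_0}v(y)+e^{-x_0}+\frac{e^{x_0}}{1-\beta}\,Q(\ell\ge x_1-x_0).
$$
Letting $x_1\to\infty$ and then $x_0\to\infty$ proves (18).

**The depth.** Write $\tau=\tau_{h_k}$. The quantity in the lemma equals
$$
\mathbb E_{Q_k}\big[e^{D_\tau}e^{-(W_\tau-h_k)};\ \tau<\infty,\ D_\tau<b\big].
$$
Fix $n$ and split this expectation into three parts.

- The part with $\tau\le n$ tends to zero, by tightness.
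- If $\tau>n$ and $D_\tau=D_n$, then $\tau$ is the first time after $n$ at which $S-S_n$ reaches $h_k-W_n$. This part is at most $\mathbb E_{Q_k}[e^{D_n}v_k(h_k-W_n);D_n<b]$.
- If $\tau>n$ and $D_\tau>D_n$, then the walk falls by at least $W_n$ after time $n$ while remaining finite. The process $e^{-S_j}\mathbf 1\{S_j>-\infty\}$ is a $Q_k$-supermartingale, so this part is at most $e^b\,\mathbb E_{Q_k}[e^{-W_n};D_n<b]$.

By (18), tightness, and the portmanteau theorem, the limit superior is at most
$$
\zeta_+\mathbb E_Q[e^{D_n};D_n\le b]+e^b\,\mathbb E_Qe^{-W_n}.
$$
Under $Q$, almost surely $W_n\to\infty$ and $D_n=D_\infty$ eventually. Letting $n\to\infty$ proves the lemma. □

*Proof of Theorem 4.6.* Write $\rho=\rho_\alpha$, and note that $\rho\to\infty$.

**Step 1: the case $r<1$.** Take $h=\gamma\rho+1$, so that $\rho_h\ge\rho$ by Lemma A.3(a). That lemma and (15) give $\pi^\star=O(\alpha e^{\gamma\rho})$, which is $o(1/\rho)$. If the agent takes the first observation, then (6) at $t=0$ forces $Q(A)\ge1/\rho$. For small $\alpha$, the agent therefore quits at once under every e-process. This proves (i). From now on let $r>1$, so that $\alpha e^{\gamma\rho}\to\infty$.

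**Step 2: the converse and part (ii).** Let $h\to\infty$ satisfy $\rho_h\ge\rho$, and put $d=-\theta_h^{-1}\log(1-\alpha)$. Lemma A.3(c) gives $\alpha(h,d)\ge\alpha$. By (3) and Jensen's inequality,
$$
-\log(1-\pi^\star)\le-\log\{1-\pi(h,d)\}\le(1+\theta_h)(d+c_1).\tag{19}
$$
With $h=\gamma\rho+1$, Lemma A.3(a,b) shows that the right side is $O(\alpha e^{\gamma\rho})$.

For the reverse bound, let $B=\alpha e^{\gamma\rho-c_0}$. Apply Proposition 4.5 with $d=B-2$ and $w=\mathbf 1_{[0,d)}/(1+d)$. This gives $-\log(1-\pi^\star)\ge B-2$ and proves (ii).

Now suppose that $\ell$ is nonarithmetic, and fix $\varepsilon\in(0,1)$. By Lemma A.3(d), the choice $h=\gamma\rho-\kappa+\mathbb E_QD_\infty+\varepsilon$ eventually satisfies $\rho_h\ge\rho$. The right side of (19) is then $(e^\varepsilon C+o(1))\,\alpha e^{\gamma\rho}$. Hence the limit superior in (4) is at most $C$. The remaining steps construct a matching test.

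**Step 3: nulls near $P^*$.** By the definition of $\zeta_-$,
$$
\mathbb E_Q[e^{D_\infty};D_\infty\le b]\le1+\int_0^be^xQ(D_\infty\ge x)\,dx=(\zeta_-+o(1))\,b\qquad(b\to\infty).
$$
Fix $b$ for which the left side is strictly below $(1+\varepsilon)\zeta_-b$. The weak topology on laws on $[0,\infty)$ is metrizable. Lemma A.4 therefore provides a weak neighborhood of the $P^*$-law of $L$ and a number $h_0$ such that
$$
P(\tau_h<\infty,\ D_{\tau_h}<b)\le(1+\varepsilon)\zeta_+\zeta_-\,b\,e^{-h}\tag{20}
$$
for all $h\ge h_0$ and all $P\in\mathcal P_0$ under which the law of $L$ lies in this neighborhood.

A basic weak neighborhood is specified by finitely many bounded continuous functions. We may rescale them to take values in $[0,1]$ and include $1-\chi$ along with each function $\chi$. We thus obtain $[0,1]$-valued functions $\chi_1,\ldots,\chi_J$ of one observation and a number $\xi>0$ such that (20) holds whenever $P\in\mathcal P_0$ and
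$$
\mathbb E_P\chi_j>\bar\chi_j-3\xi\quad\text{for all }j,\qquad\text{where }\bar\chi_j=\mathbb E_{P^*}\chi_j.\tag{21}
$$

**Step 4: nulls far from $P^*$.** For small $s>0$, define
$$
L_j=\frac{L+s\chi_j}{1+s(\bar\chi_j-\xi)}.
$$
If $P\in\mathcal P_0$ and $\mathbb E_P\chi_j\le\bar\chi_j-\xi$, then $\mathbb E_PL_j\le1$. By monotone convergence, as $s\downarrow0$,
$$
s^{-1}\mathbb E_Q\log(1+s\chi_j/L)\longrightarrow\mathbb E_Q(\chi_j/L)=\bar\chi_j.
$$
Hence $\mathbb E_Q\log L_j=\gamma+s\xi+o(s)$. Fix $s$ and $\delta>0$ such that $\mathbb E_Q\log L_j>\gamma+3\delta$ for all $j$.

Each $\log L_j$ has a finite second moment under $Q$. Its random walk has positive drift, so it stays positive forever with positive probability. There is thus $p'>0$ such that a cycle with any of these scores, and of any height, succeeds under $Q$ with probability at least $p'$.

**Step 5: the test.** Set
$$
h=\gamma\rho-\kappa+\mathbb E_QD_\infty-\varepsilon,\qquad h'=(\gamma+2\delta)\rho,
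$$
$$
n_0=\lceil U_\alpha^2\rceil,\qquad
n_1=\Big\lfloor\frac{(1-\varepsilon)\,\alpha e^h}{(1+\varepsilon)\zeta_+\zeta_-b}\Big\rfloor,\qquad
n_2=\big\lceil\alpha e^{(\gamma+\delta)\rho}\big\rceil.
$$
The test runs cycles on fresh observations and rejects as soon as one succeeds. It begins with a pilot stage of $n_0$ cycles with score $\ell$ and height $h$. If these all fail, it computes the averages $\hat\chi_j$ of $\chi_j$ over the first $n_0$ observations and chooses a branch.

- *Branch $0$.* If $\hat\chi_j>\bar\chi_j-2\xi$ for all $j$, it runs $n_1$ successive copies of the stopped CUSUM test $(h,b)$. Each copy ends when its own depth reaches $b$.
- *Branch $j\ge1$.* Otherwise it takes the least $j$ with $\hat\chi_j\le\bar\chi_j-2\xi$, and runs $n_2$ cycles with score $\log L_j$ and height $h'$.

If the chosen branch ends without a success, the test never rejects.

To check the level, fix $P\in\mathcal P_0$. By Ville's inequality, the pilot stage rejects with probability at most $n_0e^{-h}$. Call branch $0$ *suitable* if (21) holds, and call branch $j\ge1$ suitable if $\mathbb E_P\chi_j\le\bar\chi_j-\xi$. By Hoeffding's inequality, each unsuitable branch is chosen with probability at most $e^{-2n_0\xi^2}$.

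Given the pilot stage, a suitable branch $0$ rejects with probability at most $(1-\varepsilon)\alpha$, by (20). A suitable branch $j\ge1$ rejects with probability at most $n_2e^{-h'}$, by Ville's inequality. The type-I error is therefore at most
$$
(1-\varepsilon)\alpha+n_0e^{-h}+n_2e^{-h'}+(J+1)e^{-2n_0\xi^2}.
$$
The last three terms are $o(\alpha)$ and do not depend on $P$. For small $\alpha$ the test thus has level $\alpha$, and (1) turns it into an e-process.

For small $\alpha$, Lemma A.3(d) gives $\rho_h<\rho$, and (7) gives $\rho_{h'}(\log L_j)<\rho$ for every $j$. By Lemma A.2, the agent does not quit while a cycle remains. By (2), each copy in branch $0$ fails under $Q$ with probability at most $e^{-b}$. Consequently,
$$
1-\pi^\star\le\max\{e^{-bn_1},\,e^{-p'n_2}\}.
$$
Since $n_2/n_1\to\infty$, it follows that
$$
\liminf_{\alpha\downarrow0}\frac{-\log(1-\pi^\star)}{\alpha e^{\gamma\rho}}\ge\frac{1-\varepsilon}{1+\varepsilon}\,e^{-\varepsilon}C.
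$$
Letting $\varepsilon\downarrow0$ proves (4). □
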